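\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newcommand{\op}[1]{\textsc{#1}}
\DeclareMathOperator{\env}{cap}

\title{Solving the Weighted Region Problem in Square Tessellations to High Precision in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted region problem asks for a cheapest path through regions that charge different prices per unit length.
We consider a rectangle tessellated by $N$ equal squares with integer weights between $0$ and $W$.
We give a deterministic algorithm that finds a $(1+\varepsilon)$-approximate shortest path between the centers of two squares in $N\log^{O(1)}(NW/\varepsilon)$ time, counting bit operations.
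The previous time bounds are either polynomial in $1/\varepsilon$ or at least $N^5$.
\end{abstract}

\section{Introduction}

This paper concerns the \textit{weighted region problem}.
The plane is divided into polygons, travel inside each polygon costs its weight per unit length, and we seek a cheapest path between two points.
Mitchell--Papadimitriou~\cite{MP}, who posed the problem, computed a $(1+\varepsilon)$-approximation on a subdivision of size $N$ in time $N^8$ times a factor logarithmic in $1/\varepsilon$ and the input numbers.
Inkulu--Kapoor~\cite{IK} reduced this to $N^5$ times two such factors.
A second line of work discretizes the domain with Steiner points.
In this way Aleksandrov et al.~\cite{AMS} obtained time $O(\frac{N}{\sqrt\varepsilon}\log\frac N\varepsilon\log\frac1\varepsilon)$, with a constant depending on the geometry and the weights.
Exact solutions cannot in general be expressed by radicals~\cite{DC,dB}.

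When the regions are the squares of a grid, a common practice is to give up accuracy for speed and run Dijkstra's algorithm on a grid graph.
For the graph on the centers of the squares, Jaklin et al.~\cite{JTG} proved a constant approximation ratio.
Jaklin~\cite{J} lowered it to $2\sqrt2$, and Kakimura--Katsu~\cite{KK} to $\sqrt2+1$, noting that it cannot be below $\sqrt2$.
For the graph on the corners, Bose et al.~\cite{BEOS} determined the ratio to be about $1.08$.

Our contribution is to show that, on square tessellations, high accuracy costs only a polylogarithmic factor over the grid graph approach.
For $N$ squares with integer weights in $\{0,\dots,W\}$, we find a $(1+\varepsilon)$-approximate shortest path between two centers in $N\log^{O(1)}(NW/\varepsilon)$ time (Theorem~\ref{main}).
To our knowledge, this is the first bound for such tessellations that is both near-linear in $N$ and polylogarithmic in $1/\varepsilon$.
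The exponent of the logarithm is large and we have not optimized it, so for constant $\varepsilon$ the algorithm of~\cite{AMS} remains faster.
The method depends on the sides being axis-parallel, and we make no claim for general subdivisions.

The starting point is that Snell's law is additive on a grid.
Label a ray by the square of the vertical component of its direction vector, scaled to have length equal to the weight.
Crossing a side then adds the same number to all labels.
If we also replace the square root by a short sum of exponentials, the effect of any sequence of squares on a wavefront has a description of polylogarithmic size.
A wavefront with many pieces can therefore be moved lazily in a search tree.
The main difficulty is to notice when one piece overtakes another without inspecting the pieces.
We use the exponential sum a second time to reduce this task to watching a few counters.

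We borrow several ideas.
Propagating bundles of rays goes back to~\cite{MP,IK}, and sides are subdivided geometrically in Steiner point methods (see~\cite{AMS}).
Hershberger--Suri~\cite{HS} propagate one-sided wavefronts between well-separated edges in the unweighted problem.
The closest analogues of our data structure are those of Clifford et al.~\cite{CGKMU} and Boneh et al.~\cite{BGMW} for run-length encoded strings.
They move a piecewise linear function through a block in amortized polylogarithmic time, for monotone paths with three directions.
We also use certificates as in kinetic data structures~\cite{BGH}, the splitting of a threshold among counters from distributed monitoring~\cite{CMY}, a standard construction of exponential sums~\cite{BM}, and the picture of shocks and fans from front tracking~\cite{D}.

\section{Problem Setting}\label{sec:setting}

We follow the setting of~\cite{JTG,KK}.
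A rectangle is divided into $N=mn$ unit squares, and each square $Q$ has a weight $\alpha_Q\in\{0,\dots,W\}$, where $W\ge1$.
A \textit{path} is a polygonal curve, each segment of which lies in a closed square and is charged to that square.
In particular, a segment on a common side may be charged to the lighter square.
The cost $C(\pi)$ is the sum of the Euclidean lengths $|\cdot|$ of the segments multiplied by their weights.
We are given two centers $s$ and $g$, and $C^*$ denotes the infimum cost of a path between them.
Running times refer to a random access machine with logarithmic cost.

We will achieve additive error $\varepsilon$, for which we may make two assumptions.
First, \textit{all weights are positive}.
Indeed, by shortcutting, a nearly optimal path has at most one segment charged to each square of weight zero, and so has Euclidean length $O(NW)$.
Thus we may replace each weight $\alpha$ by $\Lambda\alpha+1$ for a suitable integer $\Lambda=O(NW/\varepsilon)$, and divide costs by $\Lambda$.
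Second, \textit{$s$ and $g$ are corners}, since we can cut each square into four and rescale.

Put $X=NW/\varepsilon$ and $L=\log X$.
By decreasing $\varepsilon$, we assume that $X$ exceeds a large constant.
Let $\rho$ be the largest power of two below $1/(100X)$.
Identify each side with $[0,1]$.
Divide every interval $[2^{-i-1},2^{-i}]\subseteq[\rho,1/2]$ into eight equal closed segments, and divide $[1/2,1-\rho]$ symmetrically.
These segments are the \textit{portals}.
Their endpoints and the corners are the \textit{nodes}.
Each side has $O(L)$ portals and nodes.
A portal $f$ has length $|f|\ge\rho/8$, and its distance from every other side is at least $8|f|$.

A path is \textit{admissible} if each of its vertices is a node or lies in a portal.
Let $d(z)$ be the infimum cost of an admissible path from $s$ to $z$.

\section{Main Analysis}

This section proves the following theorem.

\begin{thm}\label{main}
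Given a tessellation of a rectangle by $N$ unit squares with weights in $\{0,\dots,W\}$, two centers $s,g$, and $\varepsilon\in(0,1/2)$, a deterministic algorithm finds a path $\pi$ from $s$ to $g$ with
\[
C(\pi)\le\min\{C^*+\varepsilon,\ (1+\varepsilon)C^*\}
\]
in $N\log^{O(1)}(NW/\varepsilon)$ time.
In the same time, it computes the distances from $s$ to all centers within additive error $\varepsilon$.
\end{thm}

We first show that shortest admissible paths are monotone between nodes.
Sections~\ref{sec:beam}--\ref{sec:impl} build a data structure that propagates the costs of monotone paths; Lemma~\ref{lem:ds} summarizes it.
Section~\ref{sec:alg} uses it to run Dijkstra's algorithm on the nodes and portals.

\subsection{Admissible Paths}

\begin{lem}\label{lem:path}
We have $C^*\le d(g)\le C^*+\varepsilon/10$.
Moreover, every node is reached by a shortest admissible path whose subpaths between consecutive nodes satisfy the following.
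\begin{itemize}
\item[(i)] Consecutive segments are charged to different squares and do not lie on a common side.
\item[(ii)] Only the first and the last segment can lie on a side.
\item[(iii)] The subpath is monotone in both coordinates.
\end{itemize}
\end{lem}
\begin{proof}
Straighten a given path so that its vertices lie on sides.
For each corner $v$ in turn, take the first and last vertices at distance less than $\rho$ from $v$, delete the part between them, and move both to $v$.
This costs at most $2\rho W$ for each of at most $4N$ corners, which proves the first assertion.

Merge consecutive segments on the same side.
Then, of any two consecutive segments of an admissible path, one has length at least $\rho$.
Since the weights are positive, a shortest admissible path exists by compactness.
Subdivide it at all nodes on it.
Property~(i) holds since otherwise there is a shortcut inside a square.
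At a vertex interior to a portal, optimality gives Snell's law: the weight times the tangential component of the unit direction is the same for both segments.

Suppose that (ii) fails for a segment of length $l$, which then lies inside a portal $f$.
By~(i), both neighboring segments cross the same square, of weight $\alpha$ say, and have length at least $r=8|f|>l$.
By Snell's law they make the same angle $\vartheta\in(0,\pi/2)$ with the middle segment, whose weight is $\alpha\cos\vartheta$.
Joining the points at distance $r$ along them saves
\[
2r\alpha+l\alpha\cos\vartheta-\alpha(2r\cos\vartheta+l)=\alpha(1-\cos\vartheta)(2r-l)>0.
\]
After straightening, this gives a cheaper admissible path, a contradiction.

Finally, at a vertex between two segments not lying on sides, the sign of the normal component is preserved by~(i), and that of the tangential component by Snell's law.
A first or last segment on a side has normal component zero, and Snell's law gives it the tangential sign of its neighbor.
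This proves~(iii).
\end{proof}

\subsection{Beams}\label{sec:beam}

Put $\zeta=\rho^3$.

\begin{lem}\label{lem:phi}
There is an explicit function $\phi(t)=\sum_{r=1}^R c_r(1-e^{-\beta_rt})$, with $R=O(L^2)$ and $X^{-O(1)}\le c_r,\beta_r\le X^{O(1)}$, such that $|\phi(t)-\sqrt t|\le\zeta$ and $\phi'(t)\ge X^{-O(1)}$ for $0\le t\le W^2$.
\end{lem}
\begin{proof}
We have $2\sqrt{\pi t}=\int_{\mathbb R}(1-e^{-te^u})e^{-u/2}\,du$.
In the strip $|\operatorname{Im}u|<1$, the integrand is analytic and has modulus at most $\min\{2,W^2e^{\operatorname{Re}u}\}e^{-\operatorname{Re}u/2}$.
If a function is analytic in this strip, decays uniformly, and has $L^1$-norm at most $H$ on each horizontal line, then the trapezoidal rule with step $\kappa$ has error at most $2H/(e^{2\pi/\kappa}-1)$~\cite[Theorem~5.1]{TW}.
Here $H=O(W)$, so some $\kappa=\Theta(1/L)$ suffices.
By the same bound on the integrand, we may keep only the terms with $|u|\le C\log(W/\zeta)$, for a large constant $C$.
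A term with $\beta_r\le W^{-2}$ gives the bound on $\phi'$.
\end{proof}

Fix a power of two $M=X^{O(1)}$ such that $M\ge1/\zeta$, $M\ge4N\sum_rc_r(1+\beta_r)^2$, and $\phi'\ge1/M$ on $[0,W^2]$.
For a sufficiently large integer constant $k$, put
\[
\eta=M^{-k},\qquad \gamma=\eta^k,\qquad \sigma=\gamma^2,\qquad \delta=\gamma^k .
\]
A quantity is \textit{small} if it is at most $M^{O(1)}\eta$, with exponent independent of $k$.
We choose $k$ so that all small quantities below are at most $\zeta$.
The algorithm will take fewer than $M$ steps, so the sum of one small error per step is small.

The objects below are defined exactly, but the algorithm computes real quantities only within $\delta$, and rounds the points at which it acts to dyadic points.
A comparison may thus have either outcome when its two sides differ by $M^{O(1)}\delta$.
All thresholds leave room for this.
Section~\ref{sec:impl} shows how this accuracy is attained.

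Until Section~\ref{sec:alg}, paths go up and to the right, and $\le$ between points is coordinatewise.
Give a square $Q$ the coordinates $[0,1]^2$, and let $K=\alpha_Q^2$.
A \textit{label} is a number $\lambda\in[0,K]$, and a \textit{grid label} is one that is a multiple of $\gamma$.
Define
\[
P_\lambda(x,y)=\phi(K-\lambda)x+\phi(\lambda)y,\qquad
\|v\|=\max_{0\le\lambda\le K}P_\lambda(v)\quad(v\ge0).
\]
The function $\|\cdot\|$ is homogeneous, subadditive, and nondecreasing in both coordinates.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:phi},
\begin{equation}\label{eq:norm}
\bigl|\,\|v\|-\alpha_Q|v|\,\bigr|\le2\zeta\qquad(v\in[0,1]^2).
\end{equation}
For $v_\lambda=(\phi'(\lambda),\phi'(K-\lambda))$, the maximum defining $\|v_\lambda\|$ is attained only at $\lambda$, as $\phi$ is strictly concave.
The slope of $v_\lambda$ increases with $\lambda$.

Let $\Gamma_x$ be the curve from $(x,0)$ up to $(x,1)$ and then left to $(0,1)$.
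A \textit{front} is a curve $\Gamma_x$, its mirror image in the diagonal, or a side of $Q$.
Fronts are directed upwards and leftwards.
The words ``before'' and ``after'' refer to this direction, and distances on a front are measured along it.
Reflection in the diagonal reverses the direction and replaces $\lambda$ by $K-\lambda$.
Our definitions respect this symmetry, so we often describe only one of two mirror cases.

A \textit{beam} $A$ consists of an interval $I_A$ with grid endpoints, called its \textit{domain}, and a function $h_A(\lambda,z)$.
Its value is
\[
A(z)=\max_{\lambda\in I_A}h_A(\lambda,z).
\]
A maximizer is called a \textit{label of $A$ at $z$}.
The beam is \textit{flat} if $I_A$ is a single point.
A beam is created with an \textit{origin} $z_0\in Q$ and $h_A(\lambda,z)=c+P_\lambda(z-z_0)$.
Later we may add a constant to it, shrink its domain, or \textit{move} it to a neighbor $Q'$ with squared weight $K'$.
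Using primes for $Q'$, a move is defined by
\begin{equation}\label{eq:move}
\begin{aligned}
h'_A(\lambda',z)&=h_A(\lambda,(1,0))+P'_{\lambda'}(z),& \lambda'&=\lambda &&\text{(right neighbor)},\\
h'_A(\lambda',z)&=h_A(\lambda,(0,1))+P'_{\lambda'}(z),& \lambda'&=\lambda+K'-K &&\text{(upper neighbor)}.
\end{aligned}
\end{equation}
It is allowed only if the new domain lies in $[0,K']$.
It preserves the values on the common side.

Fronts will only advance.
Hence we never use a beam at a point that is both strictly left of and strictly below its origin, and we exclude such points from now on.
Write $\dot h_A=\partial h_A/\partial\lambda$.

\begin{lem}\label{lem:beam}
The following hold in the square containing the beams $A$ and $B$.
\begin{itemize}
\item[(a)] The superlevel sets of $h_A(\cdot,z)$ are intervals, and $|\ddot h_A|\le M$.
A number $\lambda\in I_A$ is a label of $A$ at $z$ if and only if it satisfies the first-order condition for a maximum on $I_A$.
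The label is unique unless $z$ is the origin.
\item[(b)] The function $\dot h_A(\lambda,\cdot)$ is constant in direction $v_\lambda$, and increases along a front at a rate between $1/M$ and $M$.
\item[(c)] For $\lambda>\lambda'$, the function $h_A(\lambda,\cdot)-h_B(\lambda',\cdot)$ increases along a front at rate at least $(\lambda-\lambda')/M$.
\end{itemize}
\end{lem}
\begin{proof}
A move within a row preserves $\lambda$, and a move within a column preserves $K-\lambda$.
Hence
\[
h_A(\lambda,z)=c+\sum_i x_i\,\phi(p_i-\lambda)+\sum_j y_j\,\phi(\lambda-q_j)
\]
for some integers $p_i,q_j$, with one term for each visited column and row.
Here $x_i$ is the signed horizontal extent, in column $i$, of the displacement from the origin to $z$, and $y_j$ is defined similarly.
All arguments of $\phi$ lie in $[0,W^2]$.
The $x_i$ have a common sign, and so do the $y_j$.
Suppose that $z$ is not the origin.
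If all coefficients are nonnegative, then $h_A(\cdot,z)$ is strictly concave.
Otherwise the two signs are weakly opposite, and $\dot h_A(\cdot,z)$ never vanishes.
This gives~(a).
Parts~(b) and~(c) follow by differentiating $P_\lambda$.
\end{proof}

Consequently, the labels of $A$ are nondecreasing along a front.
Also, a label $\lambda$ at one point remains a label on the line through that point in direction $v_\lambda$.
We call this line a \textit{ray} of $A$ with label $\lambda$.
It is a level set of $\dot h_A(\lambda,\cdot)$, and we continue it as a level set when the beam moves.

\subsection{Waves and Guards}

\begin{dfn}
A \textit{wave} on a front is a sequence of beams, separated by a weakly ordered sequence of points of the front called \textit{junctions}.
Each beam is \textit{alive} on the arc between its junctions.
At a junction between consecutive beams $A$ and $B$, their values agree, and the junction has one of two types.
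\begin{itemize}
\item At a \textit{seam}, $\max I_A=\min I_B$, and this number is a label of both beams. We identify the seam with their common ray.
\item A \textit{shock} stores multiples $a>b$ of $\gamma$ with $\max I_A\le a$ and $\min I_B\ge b$. At the junction, $A$ has a label at least $\mu^+=(2a+b)/3$, and $B$ has a label at most $\mu^-=(a+2b)/3$. Its \textit{strength} is $a-b$.
\end{itemize}
The wave represents the continuous function $F$ that equals each beam where it is alive.
\end{dfn}

Between operations, the first and last beams have domains $\{0\}$ and $\{K\}$, so they are not incident to shocks.
A move shifts all stored labels as in~\eqref{eq:move}.

At a shock, let $A^+$ be $A$ restricted to labels at least $\mu^+$, and let $B^-$ be $B$ restricted to labels at most $\mu^-$.
By Lemma~\ref{lem:beam}(c),
\begin{equation}\label{eq:mono}
A^+-B^-\text{ increases along every front at rate at least }\gamma/(3M).
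\end{equation}
The shock is the unique zero of this function, so we need not store its position.

We enclose each shock between two rays.
Every beam $A$ other than the first and last stores a ray called its \textit{median}.
If $A$ is not flat when the median is chosen, the median is the line $\dot h_A(\lambda,\cdot)=0$, where $\lambda$ is the midpoint of $I_A$.
If $I_A=\{\lambda\}$, consider the interval of values of $\dot h_A(\lambda,\cdot)$ on the alive arc.
Its length is the \textit{width} of $A$, and the median is the level set of its midpoint.

The \textit{lower guard} of a shock between $A$ and $B$ is the median of $A$ if that has label at least $\mu^+$, and is the ray $\dot h_A(\mu^+,\cdot)=0$ otherwise.
A \textit{candidate} for this guard is a grid label $w$ of $B^-$.
Its \textit{slack} at a point $u$ of the guard is
\[
h_B(w,u)-A(u).
\]
The \textit{upper guard}, which is a ray of $B$ with candidates from $A^+$, is defined symmetrically.
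The slack never increases along a guard, since $P_w(v_\mu)\le P_\mu(v_\mu)$, where $\mu$ is the label of the guard.
Unless stated otherwise, it is measured on the current front.
A wave is \textit{certified} if every guard meets the front where its beam is alive, and has a chosen candidate with positive slack, called its \textit{witness}.

\begin{lem}\label{lem:witness}
Let $z$ be a point of the front where $B$ has a label at most $\mu^-$ and $A^+(z)\le B(z)+2\sigma$; for example, $z$ may be the shock.
If the lower guard meets the front at least $\sqrt\gamma/2$ before $z$, then it has a candidate with slack at least $5\sigma$.
The symmetric statement holds for the upper guard.
\end{lem}
\begin{proof}
Round that label of $B$ down to a grid label $w$.
If this changes it, then it was interior to $I_B$ and $\dot h_B$ vanished there.
Thus $h_B(w,z)\ge B(z)-M\gamma^2$.
On the guard we have $A=A^+$.
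By Lemma~\ref{lem:beam}(c), the slack is at least $\gamma^{3/2}/(6M)-M\gamma^2-2\sigma\ge5\sigma$.
\end{proof}

The next lemma says that advancing a wave requires no work as long as the witnesses remain valid.

\begin{lem}\label{lem:advance}
Let a certified wave on $\Gamma_x$ represent $F$, and let $x<x'\le 1$.
Suppose that all witnesses have positive slack between $\Gamma_x$ and $\Gamma_{x'}$.
Then the same beams, seams, and guards form a certified wave on $\Gamma_{x'}$, which represents
\begin{equation}\label{eq:advance}
z\longmapsto\min\{F(u)+\|z-u\| \mid u\in\Gamma_x,\ u\le z\}.
\end{equation}
The width of a flat beam other than the first and last does not increase.
\end{lem}
\begin{proof}
The seams and guards keep their order on the intermediate fronts.
For two rays of one beam, this holds because the later one has the larger or equal label.
For the two guards of a shock, the witnesses show that $A^+-B^-$ is negative on the lower guard and positive on the upper guard, and we apply~\eqref{eq:mono}.
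Between these guards, $A=A^+$ and $B=B^-$.
Define $U=\min\{A^+,B^-\}$ there, and let $U$ be the appropriate single beam elsewhere.
Then $U$ is continuous and is represented by a certified wave on each intermediate front.

Every beam satisfies $A(z)-A(u)\le\|z-u\|$ for $u\le z$.
This inequality passes to a continuous selection from finitely many beams along a segment.
Hence $U$ is at most~\eqref{eq:advance}.

For the converse, let $A$ be alive at $z$ with label $\lambda$, and follow its ray backwards from $z$.
The ray cannot cross a seam of $A$, since distinct rays of $A$ meet only at the origin.
Nor can it cross a shock of $A$.
Indeed, if it meets the shock between $A$ and $B$ at an earlier point, then $\lambda\ge\mu^+$.
So $A^+-B^-$ increases strictly from that point to $z$, and $A$ is not alive at $z$.
The other shock is symmetric.
Thus the ray reaches $\Gamma_x$ at a point $u$ where $A$ is alive, and $U(z)=F(u)+\|z-u\|$.
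This also proves the claim about widths.
The only exception is that a ray of the first beam may reach the bottom side.
We then continue horizontally, using $\|(t,0)\|=P_0(t,0)$.
\end{proof}

\subsection{Operations on Waves}

\paragraph{Join.}
The input is a point $z$ of a front, the part of a wave before $z$, and the part of a wave after $z$.
\begin{enumerate}
\item Walk backwards from $z$, discarding beams, until reaching a beam $A$ that is alive on an arc of length at least $3\eta$ before $z$.
Let $u$ be the point $3\eta/2$ before the end of this arc.
Find a grid label $a$ that is a label of $A$ at a point within $\eta/2$ of $u$, and delete the labels above $a$ from $I_A$.
If the walk reaches a flat first beam, take that beam and its label.
\item Walk forwards symmetrically to obtain $B$ and $b$, and delete the labels below $b$ from $I_B$.
\item Add a constant to the second part so that $A(z)=B(z)$.
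If $a>b$, put a shock at $z$.
Otherwise insert a beam with origin $z$, domain $[a,b]$, and value $A(z)$ at $z$, between two seams at $z$.
\item Choose new medians for $A$, $B$, and the inserted beam.
Renew both guards of each shock incident to $A$ or $B$, leaving them without witnesses.
\end{enumerate}
In Step~1, binary search on the sign of $\dot h_A(\cdot,u)$ finds either an endpoint of $I_A$ that is a label at $u$, or a grid label $a$ with $|\dot h_A(a,u)|\le2M\gamma$.
In the latter case, $a$ is a label at a point within $2M^2\gamma$ of $u$, by Lemma~\ref{lem:beam}.
The deletion leaves $A$ unchanged before this point, and gives it label $a$ afterwards.
Thus the result is a wave.
Apart from the added constant, the functions change only on an arc of length $O(M\eta)$, and their slopes are $O(W)$.
Hence the result equals the two inputs, on their respective sides of $z$, up to their discrepancy at $z$ plus a small error.

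\paragraph{Repair.}
This operation follows every \op{Join} and examines the guards without witnesses.
A guard is \textit{bad} if it is within $\sqrt\gamma$ of its shock along the front, or on the wrong side of it.
While one of the examined guards is bad, cut the sequence of beams at its shock and \op{Join} the two parts there.

When no examined guard is bad, all guards meet the alive arcs of their beams.
For a flat median this holds by its choice.
Otherwise it follows from the monotonicity of labels, because the label of the median lies between those of the two seams or guards of the beam.

We then choose the missing witnesses.
Each guard keeps an interval $J$ of candidates that contains every candidate with slack at least $5\sigma$.
Initially $J$ consists of all candidates.
Using Lemma~\ref{lem:beam}(a) and binary search, shrink $J$ so that all its members are candidates with slack at least $4\sigma$.
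It is nonempty by Lemma~\ref{lem:witness}.
Take its middle element as the witness.
The wave is now certified.

\paragraph{Split.}
To split a wave at $z$, duplicate the beam alive at $z$ and separate the two parts.
\op{Join} the first part to a flat beam with label $K$, and a flat beam with label $0$ to the second part, matching the values at $z$.

A \textit{wave on a portal} $f$ is a certified wave on the side containing $f$ whose junctions all lie in $f$.
Splitting at the ends of $f$ produces such a wave.

\paragraph{Cap.}
Let a wave on a portal $f$ of the right side of $Q$ represent $F$, and suppose that the right neighbor has $K'<K$.
Before moving the wave, we must replace $F$ by
\[
\env F(y)=\min_{y'\le y}\{F(y')+\phi(K')(y-y')\}.
\]
Call a junction \textit{high} if its seam, or one of its guards or witnesses, has label above $K'$.
The last seam is high.
We repeat the following for the first high junction $z_1$, lying between $A$ and $B$.
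\begin{enumerate}
\item Suppose that $z_1$ is a shock whose guards have labels at most $K'$.
Then only the witness of the upper guard exceeds $K'$.
Try to choose a new witness as in \op{Repair}, among the candidates at most $K'$.
If this succeeds, start the next round.
\item Otherwise delete the labels above $K'$ from all beams up to and including $A$.
Let $\tilde A$ be what remains of $A$.
Starting from the first shock at or after $z_1$, walk forwards to the first point $z\in f$ with $F(z)\le\tilde A(z)+\sigma$.
Discard the beams passed since $z_1$, regard $\tilde A$ as alive up to $z$, and \op{Join} at $z$.
If there is no such shock or point, discard all beams after $\tilde A$, \op{Join} to a flat beam with label $K'$ at the upper end of $f$, and stop.
\end{enumerate}

\begin{lem}\label{lem:cap}
The result of \op{Cap} represents $\env F$ up to a small error.
\end{lem}
\begin{proof}
Consider Step~2, with $F$ the current function.
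Before $z_1$, the deletion changes no value on a seam or guard, and no slack of a witness.
So this part remains a certified wave, with each shock between its guards.
Let $F_1$ be the function obtained before the \op{Join}.
Before $z_1$ we have $F_1\le F$.
At a point where the inequality is strict, the alive beam has lost its label there.
This beam is then linear with slope $\phi(K')$ back to a point where $K'$ was its label.
That point is not before the first seam or guard of the beam, whose label is at most $K'$, and $F_1=F$ there.
Thus $\env F\le F_1\le F$ before $z_1$.

If the walk goes beyond $z_1$, then either $z_1$ is a high seam or $\tilde A(z_1)<F(z_1)$.
In both cases $\tilde A$ is linear with slope $\phi(K')$ after $z_1$, so $\tilde A\ge\env F$ there.
From a high seam to the next shock all labels exceed $K'$, so $\tilde A\le F$.
From that shock to $z$, the same inequality holds by the choice of $z$.
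Hence $\env F\le F_1\le F$ everywhere, and so $\env F_1=\env F$.
Note also that $F-\tilde A$ is convex on each alive arc passed, so that $z$ can be found by bisection.

Each \op{Join} changes the function, and hence its cap, by a small amount.
At the end all labels are at most $K'$, so the function equals its own cap.
Termination follows from Lemma~\ref{lem:count} below.
\end{proof}

\paragraph{Sweep.}
This operation advances a wave from $\Gamma_0$ to $\Gamma_1$.
A guard is \textit{active} if it has received a witness since the wave last moved, or if it was woken during that move by the rule of Lemma~\ref{lem:wake}.
That lemma guarantees that the other guards keep positive slack throughout the square.
The witness of an active guard \textit{expires} when its slack is at most $3\sigma$.
The slack is affine along the guard, so we can compute when this happens, if it happens inside the square.
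Keep these times in a priority queue.
At each of them, drop the witness and call \op{Repair}.

The map~\eqref{eq:advance} does not increase uniform distances.
Two successive advances compose to a single one, by subadditivity and because a segment meets every intermediate front.
By Lemma~\ref{lem:advance}, the result of \op{Sweep} therefore represents~\eqref{eq:advance} with $x=0$, up to a small error.

\subsection{The Number of Steps}

A \op{Join} is \textit{internal} if it is called by \op{Repair}, or by \op{Cap} at a point $z$ found in Step~2.
The others are \textit{external}.
Let $T$ be the number of external ones in the whole computation.
Every new wave will be created with at least one of them.

\begin{lem}\label{lem:count}
There are $O(TL)$ calls of \op{Join}, and $O(TL^2)$ witnesses are chosen.
\end{lem}
\begin{proof}
An internal \op{Join}, together with the discarding that precedes it, removes at least one shock.
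It creates one shock or two seams.
Call it \textit{minor} if it only replaces a shock by a shock between the same two beams.
Consider three times the number of shocks plus the number of seams.
An external \op{Join} raises this by at most three, a minor one preserves it, and any other lowers it.
So only $O(T)$ calls are not minor, and only $O(T)$ beams are created.

We claim that each minor \op{Join} makes progress at one of the two guards.
If that guard is not a flat median, progress means that the new $a$ is at most its label (for the lower guard), or that the new $b$ is at least its label (for the upper guard).
If it is a flat median, progress means that the guard is bad with respect to the joining point $z$.
A guard that is bad with respect to $z$ always gives progress, since $a$ and $b$ are labels at points at least $\eta$ before and after $z$.
This proves the claim for \op{Repair}.
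In \op{Cap}, suppose first that the lower guard has label above $K'$.
Then $A$ is not flat, because the preceding junction is not high, and the new $a$ is at most $K'$.
Otherwise Step~1 failed, so no candidate at most $K'$ has slack $5\sigma$ or more.
Lemma~\ref{lem:witness}, applied to $\tilde A$ and $B$, shows that the upper guard is bad with respect to $z$.
The claim follows.

If the guard is not a median, its label is $\mu^+$ or $\mu^-$, and the strength drops to at most $2/3$ of its value.
If it is a median chosen for a non-flat beam, the domain has at most half of the length that it had at that choice.
Strengths and nonzero domain lengths lie in $[\gamma,W^2]$, and minor calls do not increase them.

If the guard is a flat median, let $\omega$ be the width when it was chosen, so that $\eta/M\le\omega\le2M$.
The new width is at most $\omega/2+2M\sqrt\gamma\le2\omega/3$.
Here we use that the interval defining the width does not grow, except through a non-minor \op{Join} or by rounding errors totaling $M^{O(1)}\delta$.
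For advances this was shown in the proof of Lemma~\ref{lem:advance}.
In \op{Cap}, a shock can only move forwards, and only when the beam before it loses labels and hence is not flat.

Each non-minor call creates or modifies $O(1)$ beams and shocks in this accounting, and each of these pays for $O(L)$ minor calls.
This proves the first bound, so $O(TL)$ guards are created or renewed.
When a guard replaces its witness, the old witness is excluded from $J$, either for its slack or for exceeding $K'$.
Thus $J$ is halved, and each guard has $O(L)$ witnesses.
\end{proof}

We now show how to leave most guards unexamined.
The point is that each term of $\phi$ is concave, so that each term can only decrease the slack.

\begin{lem}\label{lem:wake}
Give each guard counters $U_r,V_r$ for $1\le r\le R$.
When it moves to the right, add $e^{-\beta_r(K-\mu)}$ to $U_r$, and when it moves up, add $e^{-\beta_r\mu}$ to $V_r$.
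Here $K$ and the label $\mu$ of the guard refer to the new square.
Just before a move, one can assign budgets to the counters of each active guard and make it inactive, so that the following holds.
If guards are woken when a budget is exceeded, then inactive guards have positive slack throughout their current square, and each witness causes $O(RL)$ wake-ups.
\end{lem}
\begin{proof}
Let the guard be the ray $\dot h_A(\mu,\cdot)=t$, and let its witness $w=\mu+\Delta$ belong to the other beam $B$ of its shock.
The numbers $t$ and $\Delta\ne0$ are unchanged by moves.
The function
\[
\theta(z)=h_B(w,z)-h_A(\mu,z)-\Delta\bigl(\dot h_A(\mu,z)-t\bigr)
\]
equals the slack on the guard.
It is affine in each square and continuous across the sides crossed.
With $\psi(u)=e^{-u}-1+u$, which is positive for $u\neq0$, differentiation gives
\begin{equation}\label{eq:theta}
-\frac{\partial\theta}{\partial x}=\sum_r c_r\psi(-\beta_r\Delta)\,e^{-\beta_r(K-\mu)},\qquad
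-\frac{\partial\theta}{\partial y}=\sum_r c_r\psi(\beta_r\Delta)\,e^{-\beta_r\mu}.
\end{equation}
Let $\Theta$ be the value of $\theta$ at the upper right corner of the current square.
By~\eqref{eq:theta}, $\Theta$ is a lower bound on the slack in this square.
Moreover, its decrease under moves is a linear combination of the counter increments with fixed positive coefficients.

If $\Theta\ge2\sigma$, give each counter the budget at which it accounts for a decrease of $\Theta/(4R)$.
Until a wake-up, $\Theta$ retains half of its value.
At a wake-up, it has lost a fraction $\Omega(1/R)$.
Since $\Theta\le M^{O(1)}$ initially, this happens $O(RL)$ times.

Once $\Theta<2\sigma$, we switch permanently to a second rule.
By symmetry, suppose that the guard is then leaving through the right side.
By~\eqref{eq:theta}, its slack will be below $2\sigma$ by the time it reaches the top of the present row.
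Give every $V_r$ budget zero.
Then the witness expires, at the latest, on entering a new row.
While the guard stays in the row, $\mu$ and $D=-\partial\theta/\partial y$ are constant.
Let $\Theta'$ be the value of $\theta$ where the line of the guard meets the line $x=1$.
This also bounds the slack in the square from below.
A move to the right decreases it by
\[
-\frac{\partial\theta}{\partial x}+D\,\frac{\phi'(K-\mu)}{\phi'(\mu)}
=\sum_r c_r\Bigl(\psi(-\beta_r\Delta)+\frac{D\beta_r}{\phi'(\mu)}\Bigr)e^{-\beta_r(K-\mu)},
\]
again a combination of the increments with fixed positive coefficients.
Whenever budgets are assigned, the guard is active and its witness has not expired.
Hence it is on the right side, and $\Theta'>2\sigma$.
Give each $U_r$ the budget corresponding to $\Theta'/(4R)$.
As before, the slack stays positive and there are $O(RL)$ wake-ups.
\end{proof}

\subsection{Implementation}\label{sec:impl}

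\begin{lem}\label{lem:ds}
The following operations on waves on portals can be supported.
In each, $f$ lies on the right or top side of a square $Q$.
\begin{itemize}
\item \op{Create}: given a number $c$ and a node $v$ of $Q$ with $v\le z$ for all $z\in f$, return a wave on $f$ for $c+\|z-v\|$.
\item \op{Evaluate}: return the value of a wave at a point of $f$.
\item \op{Merge}: given two waves on $f$ whose values at $z\in f$ differ by a small amount, return a wave equal to the first before $z$ and to the second after $z$.
\item \op{Cross}: given a wave for $F$ on $f$, let $Q'$ be the other square containing $f$, and define, with $\|\cdot\|$ taken in $Q'$,
\begin{equation}\label{eq:cross}
G(z)=\min\{F(u)+\|z-u\|\mid u\in f,\ u\le z\}.
\end{equation}
Return a wave for $G$ on each portal of the right and top sides of $Q'$ throughout which $G$ is defined.
Also return its values at the nodes of these sides where it is defined, and at the upper or right end of $f$.
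\end{itemize}
All results have small error, and \op{Merge} and \op{Cross} consume their inputs.
Any sequence of $NL^{O(1)}$ operations, with input constants of size $X^{O(1)}$, takes $NL^{O(1)}$ time.
\end{lem}
\begin{proof}
For \op{Create}, take the beam with origin $v$ and domain $[0,K]$, and \op{Join} it to flat beams at both ends of $f$.
\op{Merge} is a \op{Join}.
For \op{Cross}, suppose by symmetry that $f$ is vertical.
Apply \op{Cap} if $K'<K$, move the wave to $Q'$, and \op{Join} it to a flat beam with label $K'$ at the upper end of $f$.
The function is now constant below $f$ and has slope $\phi(K')$ above $f$.
Since $\|\cdot\|$ is monotone and subadditive, and $\|(0,t)\|=\phi(K')t$, neither these extensions nor the cap affect the minimum~\eqref{eq:cross} where it is defined.
Read the value at the upper end of $f$, apply \op{Sweep}, read the values at the nodes, and \op{Split} at the ends of the portals.
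Each operation uses $O(L)$ external calls of \op{Join}.
By Lemmas~\ref{lem:count} and~\ref{lem:wake}, the total number of joins, discarded beams, witnesses, and wake-ups is $NL^{O(1)}$.
It remains to carry out each of these, and each move, in $L^{O(1)}$ time.

\textit{The tree.}
Store a wave in a balanced tree supporting splitting and concatenation.
Each leaf holds a beam and the following junction with its guards.
A beam stores its domain and $h_A(\lambda,(0,0))$, which is a linear combination of the $2R+1$ functions $1$ and $e^{\pm\beta_r\lambda}$.
A ray stores its label and its level of $\dot h_A$.
The changes applied to many beams at once are adding such a combination, shifting the labels, and intersecting the domains with an interval.
These transformations are closed under composition and have descriptions of size $O(R)$.
So they can be stored at the inner vertices and pushed down when needed.
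Values of beams and positions of shocks are found by bisection, and the beam alive at a point is found by binary search.

Each inner vertex stores the largest and smallest label of a seam, guard, or witness below it, and whether an active guard lies below it.
This locates the first high junction and the active guards.
For each $r$ it also stores the minimum, over the inactive guards below it, of $e^{-\beta_r\mu}$ times the remaining budget of $U_r$.
It does the same for $e^{\beta_r\mu}$ times the remaining budget of $V_r$, and it records the guards attaining these minima.
A move multiplies each of these $2R$ quantities by a positive number and subtracts a number, both of which are \textit{independent of the guard}.
These updates can therefore be made lazily as well.
The guards to be woken are found one at a time from the negative minima.

\textit{Precision.}
Domains and the labels of stored rays are multiples of $\gamma/6$, and are kept exactly.
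For the other numbers we use floating point arithmetic with $O(L)$ bits for both mantissa and exponent.
Let $\nu$ be the unit roundoff.
Apart from the contribution $-P_\lambda(z_0)$ of the origin, which we store separately, each coefficient of $e^{\pm\beta_r\lambda}$ is obtained by adding numbers of one sign and multiplying by freshly computed exponentials.
After fewer than $M$ steps its relative error is $M^{O(1)}\nu$.
Each resulting term is at most $M$ on the domain, so the absolute error is also $M^{O(1)}\nu$.

Next let $e_A$ be the error in the constant term of a beam $A$.
Step~3 of \op{Join} adds $e_A-e_B$, up to $M^{O(1)}\nu$, to all errors in the second part.
It thus resets the difference of errors at the new junction, and changes the differences at the other junctions only by rounding.
Hence the errors within one wave differ by $M^{O(1)}\nu$.
The largest error grows by at most this amount per step, and so is $M^{O(1)}\nu$ too.
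By~\eqref{eq:mono} and Lemma~\ref{lem:beam}(b), positions of shocks and rays amplify these errors by at most $M^{O(1)}/\gamma$.
The computed position of a \op{Join} defines the new wave exactly, so this amplification does not accumulate.

The bisection for the value of a beam may stop at a label where $|\dot h_A|\le M^{O(1)}\nu$.
Its value then has error $M^{O(1)}\nu$, either by concavity or because, in the monotone case of Lemma~\ref{lem:beam}, the point is within $M^{O(1)}\nu$ of the origin.
Finally, the error in a remaining budget is at most $M^{O(1)}\nu$ times the sum of the budget and the increments, and rounded updates preserve order.
Thus wake-ups occur as if budgets were changed by at most one percent, which does not affect Lemma~\ref{lem:wake}.
Taking $\nu=\delta^2$ gives the required accuracy.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

We use four reflected copies of the data structure, one for each \textit{direction} of monotone paths.
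The description below is for the direction up and right, and every step is performed for all four.

Each node $v$ has an estimate $\ell(v)$, initially $0$ for $s$ and $\infty$ otherwise.
Each portal has, for each direction, a list of waves called \textit{offers}, initially empty.
The \textit{key} of a node is its estimate.
The key of a portal $f$ is the least value of an offer on $f$, minus $\rho/4$; offers are monotone functions, so this value is attained at an endpoint.
We repeatedly \textit{settle} the unsettled node or portal with least finite key.
\begin{itemize}
\item To settle a portal, form the lower envelope of its offers by Lemma~\ref{lem:env} below, and apply \op{Cross} if there is a square on the other side.
The waves returned become offers, and the values returned are used to lower estimates.
\item To settle a node $v$, do the following for each square $Q$ containing it.
Lower the estimate of each node $v'$ of $Q$ to $\ell(v)+\alpha_Q|v'-v|$.
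For each portal $f\ge v$ on the right or top side of $Q$, consider the function $\ell(v)+\|z-v\|$.
If $v$ is on the left or bottom side, \op{Create} it as an offer to $f$.
If $v$ is an endpoint of $f$, \op{Create} it and apply \op{Cross} at once, as above.
\end{itemize}
Updates to settled objects are discarded.

\begin{lem}\label{lem:env}
The lower envelope of the offers to a portal in one direction can be formed, up to a small error, with $L^{O(1)}$ operations.
\end{lem}
\begin{proof}
There are $q=O(\log(1/\rho))$ offers, and all come through the same square.
Each is within a small error of a function $G_i$ of the form~\eqref{eq:cross}, whose source is a node or portal on the left or bottom side, carrying a function $F_i$.
Order the sources from $(1,0)$ via $(0,0)$ to $(0,1)$.
A portal can occur twice, once from being settled and once from an endpoint.
The function from the endpoint is linear with the steepest slope available to a wave there.
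So we can order the two so that $F_i-F_j$ is nondecreasing for $i<j$.

We claim that $G_i-G_j$ is nondecreasing for $i<j$.
Let $z$ be before $z'$, and let $u_i$ and $u_j$ attain $G_i(z')$ and $G_j(z)$.
If $u_i$ is not after $u_j$, the segments $u_iz'$ and $u_jz$ intersect, and we exchange their final parts.
Otherwise the two sources are the same portal, and $F_i(u_j)+F_j(u_i)\le F_i(u_i)+F_j(u_j)$.
Either way $G_i(z)+G_j(z')\le G_i(z')+G_j(z)$, as claimed.

Hence $\min_{i\le j}G_i-G_{j+1}$ is nondecreasing.
Add the offers in order.
If the next offer is at most the current envelope at the first endpoint, keep only the offer.
If it is at least the envelope at the last endpoint, keep only the envelope.
Otherwise find an approximate crossing by bisection and \op{Merge} there.
Each step multiplies the error bound by at most three and adds a small error.
Since $3^q\le M^{O(1)}$, the final error is small.
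\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
There are $O(NL)$ nodes and portals, so the running time follows from Lemmas~\ref{lem:ds} and~\ref{lem:env}.
By these lemmas and~\eqref{eq:norm}, one settling step computes the costs of its extensions within $O(\zeta)$.
Let $E=O(NL\zeta)$ be the sum of these bounds over all steps.
Then $E<\rho/20$.
By induction, all estimates and offers are at least $d-E$.

We show that $\ell(v)\le d(v)+E$ at the end, for every node $v$.
Take the path to $v$ from Lemma~\ref{lem:path}.
List its vertices as $z_0=s,\dots,z_p=v$, omitting those that are not nodes and are reached from a node along a side.
Let $o_i$ be $z_i$ if it is a node, and its portal otherwise.
By Lemma~\ref{lem:path}, the subpath from $z_i$ to $z_{i+1}$ is among the extensions made when $o_i$ is settled, in the direction of the monotone subpath containing it.
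Hence, once $o_0,\dots,o_{j-1}$ have been settled in this order, $o_j$ has been sent a value at most $d(z_j)+E$ at $z_j$, in the appropriate direction.
It suffices to show that the order is respected.

Consider the first violation.
Some $o_i$ is being settled while $o_j$, with $j<i$, is the first unsettled object of the list.
The key of $o_j$ is at most $d(z_j)+E$, and at most $d(z_j)+E-\rho/4$ if $o_j$ is a portal.
If $o_i$ is a portal $f$, the segment ending at $z_i$ has length at least $8|f|$, in a square of some weight $\alpha$ containing $f$.
Thus, throughout $f$,
\[
d\ge d(z_i)-\alpha|f|\ge d(z_j)+7\alpha|f|\ge d(z_j)+7\rho/8,
\]
and the key of $o_i$ is at least $d(z_j)+5\rho/8-E$.
If $o_i$ is a node, its key is at least $d(z_i)-E\geq d(z_j)-E$, and $d(z_i)\ge d(z_j)+\rho/8$ when $o_j$ is also a node.
In every case $o_j$ has a strictly smaller key than $o_i$, a contradiction.
Therefore $|\ell(v)-d(v)|\le E$ for all nodes.
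Since the first assertion of Lemma~\ref{lem:path} applies to every corner, this proves the statement about distances.

To obtain a path, log all changes to memory, and undo the computation while tracing a point backwards from $g$.
For a value produced by \op{Cross} at $z$, we find $u\in f$ attaining~\eqref{eq:cross} up to a small error, as follows.
When undoing a \op{Join}, keep the point.
When undoing an advance, follow the ray backwards as in Lemma~\ref{lem:advance}.
When undoing Step~2 of \op{Cap}, move back along the linear piece, if any, as in Lemma~\ref{lem:cap}.
Finally take the nearest point of $f$.
Each of these steps preserves, up to a small error, the value at the point plus the cost traced so far; rounding is harmless because the rays of a beam do not diverge backwards.
Output the segment $uz$, and continue from the best offer at $u$ or from the node that created the wave.
A value produced directly by a node gives a single segment.
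The computation is undone only once, so this takes $NL^{O(1)}$ time.
The path costs at most $\ell(g)+O(E)\le C^*+\varepsilon$.

For the multiplicative bound, return to the original instance, and compute a shortest path $P^*$ in the $8$-neighbor grid graph on the centers.
If $C(P^*)=0$, output $P^*$.
Otherwise $C(P^*)\ge1/2$ because the weights are integers.
Kakimura--Katsu~\cite{KK} proved that $C(P^*)\le(\sqrt2+1)C^*$, and hence $C^*>1/5$.
Running our algorithm with additive error $\varepsilon/5$ then gives both bounds.
\end{proof}

\end{document}
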